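\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Sm}{\mathbb S^m}
\newcommand{\W}{\mathcal W}
\newcommand{\Lag}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A short convergence proof for an augmented Lagrangian method with semidefinite complementarity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santos, Costa, Krulikovski, and Geremia recently studied an augmented Lagrangian method for problems with semidefinite complementarity constraints. Their main theorem states that, under a Robinson-type condition, its feasible limits are W-stationary, and C-stationary if the subproblem tolerance is tightened. We derive this theorem from three trace inequalities and one injective linear map. The proof does not diagonalize the iterates, extract subsequences, or pass through sequential optimality conditions, and it yields a stronger conclusion. The same inequalities give the sequential form of the theorem. The printed statements need three corrections, each already implicit in the original proofs, and we show by examples that they are false without them.
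\end{abstract}

\noindent{\bf Keywords:} Semidefinite Complementarity, Augmented Lagrangian Methods, Clarke Stationarity

\section{Introduction}

Mathematical programs with complementarity constraints violate the Mangasarian--Fromovitz condition at every feasible point. Algorithms for them are therefore measured against conditions weaker than the Karush--Kuhn--Tucker (KKT) system, such as weak (W-) and Clarke (C-) stationarity~\cite{SS}. Andreani, Haeser, Secchin, and Silva~\cite{AHSS} introduced sequential versions of these conditions, called AW- and AC-stationarity, which hold at local minimizers without a constraint qualification.

For complementarity between semidefinite matrices (SDCMPCC), first-order theory was developed by Ding, Sun, and Ye~\cite{DSY}. Augmented Lagrangian methods that keep complementarity in the subproblems were analyzed by Guo and Deng~\cite{GD} for vectors, and by Jia, Kanzow, Mehlitz, and Wachsmuth~\cite{JKMW} for general closed sets. Santos, Costa, Krulikovski, and Geremia~\cite{SCKG} proposed such a method for SDCMPCC, with an approximate KKT test for the subproblems. Their convergence proof~\cite[Theorems~6.1 and~6.2]{SCKG} follows the eigenvectors of the iterates and estimates the multipliers block by block to obtain AC-stationarity. It then bounds the multipliers by contradiction and passes to a subsequence. More recently, Hou, Peng, and Ding~\cite{HPD} obtained Mordukhovich stationarity for a related method by combining~\cite{JKMW} with the normal cone formulas of~\cite{DSY}. Their subproblem test requires a limiting normal to the complementarity set, so their result does not cover the method of~\cite{SCKG}.

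\medskip
\textbf{Main contributions of this work:}
\begin{enumerate}
\item We give a direct proof of the main theorem of~\cite{SCKG} (Theorem~\ref{thm:main}). The multipliers solve linear systems that converge to an injective one, and this gives their convergence and W-stationarity at once. Under the tighter tolerance, each limit multiplier annihilates its constraint matrix. Clarke's condition then concerns the inner product of the \emph{whole} multipliers, so no block has to be followed along the sequence.
\item We deduce AW- and AC-stationarity, without a constraint qualification, from the same inequalities (Theorem~\ref{thm:seq}).
\item We show that the statements in~\cite{SCKG} are false if read literally, and must be read as their proofs use them. Feasibility of a limit must include the slack equations (Example~\ref{ex:slack}). The eigenvectors in the sequential conditions cannot be required to be those of the constraint values, and we take those of the slack matrices (Example~\ref{ex:frames}). Finally, C-stationarity needs the tighter tolerance, which appears in the abstract of~\cite{SCKG} but not in its Theorem~6.2 (Example~\ref{ex:tol}).
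\end{enumerate}

Three ingredients are borrowed. The expansion behind Lemma~\ref{lem:key}(c) is carried out in~\cite{SCKG} on the biactive block. Replacing block conditions by matrix equations that survive limits is a device used in~\cite[Eq.~(2.4) and Proposition~2.7]{HPD}, for a different multiplier space. Recovering multipliers through a left inverse is classical in the analysis of penalty methods~\cite{Ber}. None of our proofs relies on a result from these works.

\subsection{Structure of the Paper}

Section~\ref{sec:problem} states the problem and the constraint qualification, and Section~\ref{sec:stat} gives the stationarity notions. Section~\ref{sec:alg} contains the algorithm, the convergence proofs, and the examples. Section~\ref{sec:concl} concludes. The appendix treats local minimizers and is not needed for the convergence theorems.

\subsection{Notation}

We write $\Sm$ for the real symmetric matrices of order $m$ and $\succeq$ for the semidefinite order. Matrices carry the inner product $\ip MN=\tr(M^\top N)$ and its norm $\|\cdot\|$. The adjoint of the derivative of $G\colon\R^n\to\Sm$ at $x$ is $DG(x)^*$. If $M,N\succeq0$, then $\ip MN=\|M^{1/2}N^{1/2}\|^2\ge0$, with equality exactly when $MN=0$. Comparing eigenvalues shows that
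\begin{equation}\label{eq:psd}
\|N\|\le\tr N\quad\text{and}\quad N^2\preceq\|N\|\,N\qquad\text{for all }N\succeq0.
\end{equation}

\section{Complementarity Constraints and the Tightened Problem}\label{sec:problem}

Let $f\colon\R^n\to\R$ and $G,H\colon\R^n\to\Sm$ be continuously differentiable. We consider
\begin{equation}\label{P}\tag{SDCMPCC}
\mathop{\rm minimize}_{x\in\R^n}\ f(x)\quad\text{subject to}\quad (G(x),H(x))\in\W,
\end{equation}
where
\[
\W:=\{(X,Y)\in\Sm\times\Sm: X\succeq0,\ Y\preceq0,\ \ip XY\ge0\}.
\]
Each pair in $\W$ satisfies $XY=YX=0$ and so has a common orthonormal eigenbasis.

Fix a feasible point $\bar x$ and put $\bar G:=G(\bar x)$ and $\bar H:=H(\bar x)$. Let $U$ be an orthogonal matrix that diagonalizes both, and write $\widetilde M:=U^\top MU$. Let $\alpha$ index the positive diagonal entries of $U^\top\bar GU$, let $\gamma$ index the negative diagonal entries of $U^\top\bar HU$, and let $\beta$ contain the remaining, \emph{biactive}, indices. Conditions on empty blocks are void. The tightened problem of~\cite{SCKG} sets all blocks of $\widetilde G(x)$ and $\widetilde H(x)$ to zero, except for $\widetilde G(x)_{\alpha\alpha}\succeq0$ and $\widetilde H(x)_{\gamma\gamma}\preceq0$. The blocks set to zero are coordinates on the space
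\begin{equation}\label{eq:E}
\begin{aligned}
\mathcal E&:=\{(A,B)\in\Sm\times\Sm:\widetilde A_{\alpha\alpha}=0,\ \widetilde B_{\gamma\gamma}=0\}\\
&\phantom{:}=\{(A,B)\in\Sm\times\Sm:\bar GA\bar G=0,\ \bar HB\bar H=0\}.
\end{aligned}
\end{equation}
Thus the constraint qualification of~\cite[Definition~4.1]{SCKG} reads as follows.

\begin{definition}
The \emph{SDCMPCC-Robinson condition} holds at $\bar x$ if the map sending $d\in\R^n$ to the orthogonal projection of $(DG(\bar x)d,DH(\bar x)d)$ on $\mathcal E$ is onto $\mathcal E$.
\end{definition}

The adjoint of this map is the restriction of $(A,B)\mapsto DG(\bar x)^*A+DH(\bar x)^*B$ to $\mathcal E$. By~\eqref{eq:E}, the condition therefore says exactly that the linear map
\begin{equation}\label{eq:T}
T(A,B):=\big(DG(\bar x)^*A+DH(\bar x)^*B,\ \bar GA\bar G,\ \bar HB\bar H\big)
\end{equation}
is injective on $\Sm\times\Sm$.

\section{Stationarity Notions}\label{sec:stat}

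\subsection{Exact Stationarity Notions}

We use the notions of~\cite[Definitions~5.1 and~5.2]{SCKG} without change.

\begin{definition}
A feasible point $\bar x$ is \emph{W-stationary} if there is $(\Gamma_G,\Gamma_H)\in\mathcal E$ with
\[
\nabla f(\bar x)+DG(\bar x)^*\Gamma_G+DH(\bar x)^*\Gamma_H=0.
\]
It is \emph{C-stationary} if some such pair also satisfies $\ip{(\widetilde\Gamma_G)_{\beta\beta}}{(\widetilde\Gamma_H)_{\beta\beta}}\le0$.
\end{definition}

By~\eqref{eq:E}, W-stationarity is the solvability of the linear system
\begin{equation}\label{eq:W}
T(\Gamma_G,\Gamma_H)=(-\nabla f(\bar x),0,0).
\end{equation}

\subsection{Approximate Stationarity Notions}

\begin{definition}\label{def:AW}
A feasible point $\bar x$ is \emph{AW-stationary} if there are points $x^k\to\bar x$, pairs $(X^k,Y^k)\in\W$ tending to $(\bar G,\bar H)$, orthogonal matrices $U_k\to U$ with $U_k$ diagonalizing $X^k$ and $Y^k$, and $\Gamma_G^k,\Gamma_H^k\in\Sm$ such that
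\begin{gather}
\nabla f(x^k)+DG(x^k)^*\Gamma_G^k+DH(x^k)^*\Gamma_H^k\to0,\label{eq:grad}\\
(\widetilde\Gamma_G^k)_{\alpha\alpha}\to0,\qquad(\widetilde\Gamma_H^k)_{\gamma\gamma}\to0.\label{eq:blocks}
\end{gather}
Here $\widetilde M^k:=U_k^\top M^kU_k$, and the index sets are those of the limit $U$. The point is \emph{AC-stationary} if the sequences can be chosen so that also
\begin{equation}\label{eq:AC}
\limsup_{k\to\infty}\,\ip{(\widetilde\Gamma_G^k)_{\beta\beta}}{(\widetilde\Gamma_H^k)_{\beta\beta}}\le0.
\end{equation}
\end{definition}

These are the conditions with which the proofs of~\cite[Theorems~5.1 and~6.1]{SCKG} work. The printed Definitions~5.3 and~5.4 there ask instead for eigenbases of $G(x^k)$ and of $H(x^k)$ with a common limit. Example~\ref{ex:frames} shows that both theorems fail for that version. At a W- or C-stationary point, constant sequences satisfy the corresponding condition in either version.

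Definition~\ref{def:AW} gives a necessary optimality condition, as intended in~\cite[Theorem~5.1]{SCKG}. The proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm:min}
Every local minimizer of~\eqref{P} is AC-stationary.
\end{theorem}

\section{Convergence of the Augmented Lagrangian Strategy}\label{sec:alg}

The method of~\cite{SCKG} introduces slack matrices $(X,Y)\in\W$ and penalizes the equations $X=G(x)$ and $Y=H(x)$. At iteration $k$ it uses the function
\[
\Lag_k(x,X,Y):=f(x)+\frac{\rho_k}2\Big\|X-G(x)+\frac{\bar\Lambda_G^k}{\rho_k}\Big\|^2+\frac{\rho_k}2\Big\|Y-H(x)+\frac{\bar\Lambda_H^k}{\rho_k}\Big\|^2.
\]
Our $X$, $Y$, and $\sigma_k$ are denoted by $W_G$, $W_H$, and $\gamma_k$ in~\cite{SCKG}.

\begin{algo}[\cite{SCKG}]\label{alg}\leavevmode
\begin{description}
\item[Step 1.] Fix $\rho_1>0$, $\eta>1$, $\tau\in(0,1)$, and nonnegative tolerances $\varepsilon_k\to0$ and $\delta_k\to0$. Fix compact convex sets $\mathcal B_G,\mathcal B_H\subset\Sm$, take $\bar\Lambda_G^1\in\mathcal B_G$ and $\bar\Lambda_H^1\in\mathcal B_H$, and put $k=1$.
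\item[Step 2.] Find $x^k$, $(X^k,Y^k)\in\W$, $\theta_G^k\preceq0$, $\theta_H^k\succeq0$, and $\sigma_k\ge0$ with
\[
|\ip{\theta_G^k}{X^k}|\le\delta_k,\qquad|\ip{\theta_H^k}{Y^k}|\le\delta_k,\qquad\|(r_x^k,r_G^k,r_H^k)\|\le\varepsilon_k,
\]
where, with gradients taken at $(x^k,X^k,Y^k)$,
\[
r_x^k:=\nabla_x\Lag_k,\quad r_G^k:=\nabla_X\Lag_k+\theta_G^k-\sigma_kY^k,\quad r_H^k:=\nabla_Y\Lag_k+\theta_H^k-\sigma_kX^k.
\]
\item[Step 3.] Let $\mathcal V^k:=\max\{\|X^k-G(x^k)\|,\|Y^k-H(x^k)\|\}$. Take $\rho_{k+1}=\rho_k$ if $k>1$ and $\mathcal V^k\le\tau\mathcal V^{k-1}$, and $\rho_{k+1}=\eta\rho_k$ otherwise.
\item[Step 4.] Let $\bar\Lambda_G^{k+1}$ and $\bar\Lambda_H^{k+1}$ be the projections of $\bar\Lambda_G^k+\rho_k(X^k-G(x^k))$ on $\mathcal B_G$ and of $\bar\Lambda_H^k+\rho_k(Y^k-H(x^k))$ on $\mathcal B_H$. Increase $k$ by one and go to Step~2.
\end{description}
\end{algo}

We call $\bar x$ a \emph{feasible limit along} an infinite set $K\subset\mathbb N$ if $x^k\to\bar x$ and $\mathcal V^k\to0$ for $k\in K$. Then $(X^k,Y^k)\to(\bar G,\bar H)$ along $K$, and $\bar x$ is feasible because $\W$ is closed. This is feasibility for the problem to which the method is applied, as in~\cite{JKMW,HPD}. The convergence of the slacks is also used in the proof of~\cite[Theorem~6.1]{SCKG}; see Remark~\ref{rem:feas} and Example~\ref{ex:slack}.

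For the Clarke conditions, \cite[Assumption~6.1]{SCKG} requires $\delta_k\le\varepsilon_k/(1+\sigma_k)$. We need only the following consequence.

\begin{assumption}\label{ass}
$\sigma_k\delta_k\to0$.
\end{assumption}

As multipliers we take
\begin{equation}\label{eq:mult}
\Gamma_G^k:=\theta_G^k-\sigma_kY^k,\qquad\Gamma_H^k:=\theta_H^k-\sigma_kX^k.
\end{equation}
They differ by at most $\varepsilon_k$ from the choice $-\nabla_X\Lag_k$, $-\nabla_Y\Lag_k$ made in~\cite{SCKG}, and they produce no remainder terms. Since $\nabla_x\Lag_k=\nabla f-DG^*\nabla_X\Lag_k-DH^*\nabla_Y\Lag_k$, the left-hand side of~\eqref{eq:grad} equals
\[
r_x^k+DG(x^k)^*r_G^k+DH(x^k)^*r_H^k.
\]
Hence \eqref{eq:grad} holds along any $K$ on which $x^k$ converges. Everything else comes from the next lemma, which applies to~\eqref{eq:mult} at every iteration.

\begin{lemma}\label{lem:key}
Let $(X,Y)\in\W$, $\theta_G\preceq0\preceq\theta_H$, and $\sigma\ge0$, with $|\ip{\theta_G}X|\le\delta$ and $|\ip{\theta_H}Y|\le\delta$. Then $A:=\theta_G-\sigma Y$ and $B:=\theta_H-\sigma X$ satisfy
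\begin{enumerate}
\item[\rm(a)] $\|XAX\|\le\delta\|X\|$ and $\|YBY\|\le\delta\|Y\|$;
\item[\rm(b)] $\|XA\|^2\le\delta\|X\|(\|A\|+\sigma\|Y\|)$ and $\|YB\|^2\le\delta\|Y\|(\|B\|+\sigma\|X\|)$;
\item[\rm(c)] $\ip AB\le2\sigma\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M:=-\theta_G\succeq0$. Since $XY=0$, we have $XA=-XM$. By~\eqref{eq:psd},
\begin{align*}
\|XAX\|&\le\tr(XMX)=\ip M{X^2}\le\|X\|\ip MX\le\delta\|X\|,\\
\|XA\|^2&=\tr(XM^2X)\le\|M\|\tr(XMX)\le(\|A\|+\sigma\|Y\|)\,\delta\|X\|.
\end{align*}
Replacing $(X,Y,\theta_G,\theta_H)$ by $(-Y,-X,-\theta_H,-\theta_G)$ gives the bounds for $B$. Finally, $\ip XY=0$ and $\ip{\theta_G}{\theta_H}\le0$, so
\[
\ip AB=\ip{\theta_G}{\theta_H}-\sigma\ip{\theta_G}X-\sigma\ip{\theta_H}Y\le2\sigma\delta.\qedhere
\]
\end{proof}

We first record the sequential result, which corresponds to~\cite[Theorem~6.1]{SCKG}.

\begin{theorem}\label{thm:seq}
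Every feasible limit $\bar x$ of Algorithm~\ref{alg} is AW-stationary. Under Assumption~\ref{ass}, it is AC-stationary.
\end{theorem}

\begin{proof}
Choose orthogonal $U_k$ diagonalizing $X^k$ and $Y^k$, and shrink $K$ so that $U_k\to U$. We already have~\eqref{eq:grad}. The matrices $D_k:=(\widetilde X^k)_{\alpha\alpha}$ have an invertible limit, and $D_k(\widetilde\Gamma_G^k)_{\alpha\alpha}D_k\to0$ by Lemma~\ref{lem:key}(a). This gives the first limit in~\eqref{eq:blocks}, and the second follows in the same way from $(\widetilde Y^k)_{\gamma\gamma}$.

The $\beta\beta$ blocks of $\widetilde X^k,\widetilde Y^k,\widetilde\theta_G^k,\widetilde\theta_H^k$ again satisfy the hypotheses of the lemma. Indeed, $\ip{\theta_G^k}{X^k}=\sum_i(\widetilde\theta_G^k)_{ii}\widetilde X^k_{ii}$ has only nonpositive terms, so its part over $\beta$ lies in $[-\delta_k,0]$, and likewise for $\ip{\theta_H^k}{Y^k}$. By (c), the inner product in~\eqref{eq:AC} is at most $2\sigma_k\delta_k$, which tends to zero under Assumption~\ref{ass}.
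\end{proof}

We now prove the main theorem. The proof does not use Theorem~\ref{thm:seq}.

\begin{theorem}\label{thm:main}
Let $\bar x$ be a feasible limit of Algorithm~\ref{alg} along $K$ at which the SDCMPCC-Robinson condition holds. Then $\Gamma^k:=(\Gamma_G^k,\Gamma_H^k)$ converges along $K$, and $\bar x$ is W-stationary with the limit $(\Gamma_G,\Gamma_H)$ as multiplier. Under Assumption~\ref{ass},
\begin{equation}\label{eq:strong}
\bar G\,\Gamma_G=0,\qquad\bar H\,\Gamma_H=0,\qquad\ip{\Gamma_G}{\Gamma_H}\le0,
\end{equation}
and $\bar x$ is C-stationary.
\end{theorem}

\begin{proof}
All limits are along $K$. The linear maps
\[
T_k(A,B):=\big(DG(x^k)^*A+DH(x^k)^*B,\ X^kAX^k,\ Y^kBY^k\big)
\]
converge to the injective map $T$ in~\eqref{eq:T}. By~\eqref{eq:grad} and Lemma~\ref{lem:key}(a),
\[
T_k\Gamma^k\to(-\nabla f(\bar x),0,0).
\]
Let $S$ be a linear left inverse of $T$. Then $ST_k$ tends to the identity, so $\Gamma^k=(ST_k)^{-1}S(T_k\Gamma^k)$ for large $k$. Thus $\Gamma^k$ converges, and its limit solves~\eqref{eq:W}. This is W-stationarity.

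If $\sigma_k\delta_k\to0$, taking limits in Lemma~\ref{lem:key}(b) and (c) gives~\eqref{eq:strong}. The two equations there say that the rows and columns of $\widetilde\Gamma_G$ indexed by $\alpha$, and those of $\widetilde\Gamma_H$ indexed by $\gamma$, are zero. Hence
\[
\ip{(\widetilde\Gamma_G)_{\beta\beta}}{(\widetilde\Gamma_H)_{\beta\beta}}=\ip{\Gamma_G}{\Gamma_H}\le0.\qedhere
\]
\end{proof}

\begin{remark}
The C-stationarity of Ding, Sun, and Ye~\cite{DSY} is more demanding than that of~\cite{SCKG}. It also requires $\bar G\Gamma_G=\Gamma_H\bar H$; see~\cite[Eq.~(2.4) and Definition~2.1]{HPD}. Both sides vanish by~\eqref{eq:strong}, so the theorem gives this stronger property too. It also shows a limitation of Assumption~\ref{ass}: a point satisfying the Robinson condition cannot be a feasible limit of such a run if its unique multiplier has $\bar G\Gamma_G\ne0$.
\end{remark}

\begin{remark}\label{rem:feas}
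If $x^k$ converges along $K$, then $\mathcal V^k\to0$ along $K$ is automatic in the two usual cases; compare~\cite[Proposition~4.1]{JKMW}. If $\rho_k$ is bounded, the test in Step~3 eventually always succeeds, so $\mathcal V^k\to0$. If $\rho_k\to\infty$ and $\Lag_k(x^k,X^k,Y^k)$ is bounded above, division by $\rho_k$ gives $\mathcal V^k\to0$ along $K$. Such a bound holds whenever each iterate is no worse for $\Lag_k$ than $(z,G(z),H(z))$, for a fixed feasible $z$.
\end{remark}

We close with the three examples announced in the introduction. In each of them the residuals $r_x^k,r_G^k,r_H^k$ are zero, so any $\varepsilon_k$ is allowed. In the first two, any $\delta_k$ is allowed as well, so that~\cite[Assumption~6.1]{SCKG} can be met.

\begin{example}[Feasibility of $\bar x$ alone is not enough]\label{ex:slack}
Let $m=1$, $n=2$, and
\[
f(x)=x_1,\qquad G(x)=\sqrt{1+x_1^2},\qquad H(x)=x_2,\qquad\mathcal B_G=\mathcal B_H=\{0\}.
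\]
Step~2 accepts
\[
x^k=-\rho_k^{-1}(1,1),\quad X^k=0,\quad Y^k=-\rho_k^{-1},\quad\theta_G^k=\theta_H^k=0,\quad\sigma_k=\rho_k^2\,G(x^k).
\]
Since $\mathcal V^k\ge1$, Remark~\ref{rem:feas} forces $\rho_k\to\infty$, and so $x^k\to0$. The origin is feasible, with $\alpha=\{1\}$, and the Robinson condition holds because $\nabla H\ne0$. However, for any sequences as in Definition~\ref{def:AW}, condition~\eqref{eq:blocks} gives $\Gamma_G^k\to0$, and then the first component in~\eqref{eq:grad} tends to $1$. The origin is therefore neither AW-stationary, in either version, nor W-stationary.
\end{example}

\begin{example}[The printed sequential conditions can fail]\label{ex:frames}
Let $m=2$, $n=1$, $u=(1,0)^\top$, $v=(1,1)^\top/\sqrt2$, and
\[
f(x)=x,\qquad G(x)=-x^2uu^\top,\qquad H(x)=x^2vv^\top,\qquad\mathcal B_G=\mathcal B_H=\{0\}.
\]
The origin is the only feasible point, and hence the minimizer. As $\Lag_k(x,0,0)=x+\rho_kx^4$, Step~2 accepts
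\[
x^k=-(4\rho_k)^{-1/3},\quad X^k=Y^k=0,\quad\theta_G^k=\rho_kG(x^k),\quad\theta_H^k=\rho_kH(x^k),\quad\sigma_k=0.
\]
Here $\mathcal V^k=(4\rho_k)^{-2/3}$, so $\rho_k$ cannot stay bounded, and the origin is a feasible limit. Since $DG(0)=DH(0)=0$, any sequence satisfying~\eqref{eq:grad} is eventually nonzero. Along it, an eigenbasis of $G$ diagonalizes $uu^\top$, and an eigenbasis of $H$ diagonalizes $vv^\top$. A common limit of these bases would diagonalize two matrices that do not commute. Hence~\cite[Definition~5.3]{SCKG} fails at the origin for every choice of $U$.
\end{example}

\begin{example}[Assumption~\ref{ass} cannot be omitted]\label{ex:tol}
Let $m=1$, $n=2$, and
\[
f(x)=x_1+x_2,\qquad G(x)=x_1,\qquad H(x)=x_2,\qquad\mathcal B_G=\mathcal B_H=\{1\}.
\]
With $\delta_k=1/k$, Step~2 accepts
\[
x^k=(X^k,Y^k)=(1/k,0),\qquad\theta_G^k=-1,\qquad\theta_H^k=0,\qquad\sigma_k=k.
\]
The origin is a feasible limit with $\beta=\{1\}$, and the Robinson condition holds. Its only multiplier is $\Gamma_G=\Gamma_H=-1$, so it is not C-stationary.
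\end{example}

\section{Conclusions}\label{sec:concl}

The convergence theory of Algorithm~\ref{alg} reduces to three inequalities about a single iterate. The first gives the weak conditions, and the other two give the Clarke condition in the stronger form~\eqref{eq:strong}. The Robinson condition is used once, to provide a left inverse. Eigenvectors of the iterates enter only in the sequential statement, whose definition mentions them. The proofs use nothing about the method beyond Step~2, so the theorems hold for any rule that updates the penalty parameter and the multiplier estimates.

\appendix
\section{Proof of AC-Stationarity at Local Minimizers}\label{app}

The argument in~\cite{SCKG} relies on Guignard's condition for $\W$. That condition would make every regular normal to $\W$ representable by KKT multipliers, which is not the case~\cite[Example~2.2]{HPD}. We keep the standard penalization used in~\cite{SCKG} and differentiate along curves in $\W$ instead. The relations obtained are known from the normal cone formulas of~\cite{DSY}; see also~\cite[Section~2.1]{HPD}.

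\begin{proof}[Proof of Theorem~\ref{thm:min}]
Let $\bar x$ be optimal among the feasible points of a closed ball $C$ centered at $\bar x$. By coercivity, the function
\[
f(x)+\tfrac12\|x-\bar x\|^2+\tfrac k2\big(\|G(x)-X\|^2+\|H(x)-Y\|^2\big)
\]
has a minimizer $(x^k,X^k,Y^k)$ on $C\times\W$, with value at most $f(\bar x)$. Thus $G(x^k)-X^k\to0$ and $H(x^k)-Y^k\to0$. Every accumulation point $\hat x$ of $x^k$ is then feasible, with $f(\hat x)+\frac12\|\hat x-\bar x\|^2\le f(\bar x)\le f(\hat x)$. Hence $(x^k,X^k,Y^k)\to(\bar x,\bar G,\bar H)$. Put
\[
\Gamma_G^k:=k(G(x^k)-X^k),\qquad\Gamma_H^k:=k(H(x^k)-Y^k).
\]
For large $k$ the gradient in $x$ vanishes, which gives~\eqref{eq:grad}. Pass to a subsequence on which common eigenbases $U_k$ of $X^k$ and $Y^k$ converge.

Fix a large $k$ and write $X,Y,A,B$ for $\widetilde X^k,\widetilde Y^k,\widetilde\Gamma_G^k,\widetilde\Gamma_H^k$. Let $a_i\ge0$ and $b_i\le0$ be the diagonal entries of $X$ and $Y$. By minimality, $\ip A{X'}+\ip B{Y'}\le0$ for the initial velocity $(X',Y')$ of any smooth curve in $\W$ starting at $(X,Y)$. The curves
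\[
t\mapsto\big(e^{tE}Xe^{tE^\top},\ e^{-tE^\top}Ye^{-tE}\big),\qquad E\in\R^{m\times m},
\]
lie in $\W$ and give $\tr((XA-BY)E)\le0$ for all $E$. Therefore $XA=BY$, that is,
\begin{equation}\label{eq:entry}
a_iA_{ij}=b_jB_{ij}\qquad\text{for all }i,j.
\end{equation}
As $k$ is large, $a_i>0=b_i$ on $\alpha$ and $a_i=0>b_i$ on $\gamma$. So $A_{\alpha\alpha}=0$ and $B_{\gamma\gamma}=0$, which gives~\eqref{eq:blocks}.

By~\eqref{eq:entry} and the symmetry of $A$ and $B$, we have $A_{ij}B_{ij}\le0$ whenever one of $a_i,b_i,a_j,b_j$ is nonzero. With $J:=\{i\in\beta:a_i=b_i=0\}$, it follows that $\ip{A_{\beta\beta}}{B_{\beta\beta}}\le\ip{A_{JJ}}{B_{JJ}}$. For every $N\succeq0$ supported on $J\times J$, the rays $(X+tN,Y)$ and $(X,Y-tN)$, $t\ge0$, lie in $\W$. Hence $A_{JJ}\preceq0\preceq B_{JJ}$, so $\ip{A_{JJ}}{B_{JJ}}\le0$. This proves~\eqref{eq:AC}.
\end{proof}

\end{document}
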